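# The critical sampling frequency for robust estimation in a regression with rapidly varying martingale noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic function is estimated from observations of a continuous time regression, taken with frequency $p\ge n^{2/3}$ during $n$ periods. The noise consists of symmetric compound Poisson jumps and a Brownian part with an unknown nonrandom volatility. The admissible range of the volatility grows to infinity more slowly than any power of $n$. Near every phase, its reciprocal has mean square at least $1$ and root mean square derivative at most $\Omega$. For $\Omega/p\to x$ we find the exact asymptotics of the robust minimax risk on Sobolev balls. It is Pinsker's formula with $n$ replaced by $n\,e(x)$, where $e(x)$ is the value of a minimum Fisher information problem, and it is attained adaptively in the smoothness. We prove that $e(x)>0$ if and only if $x<\pi/4$, so the critical frequency for keeping the convergence rate of continuous observation is $4\Omega/\pi$. For a known noise distribution the factor is $(1-4x^2/\pi^2)_+$ and the critical frequency is halved. We also prove that $1-e(x)\sim(12x^2/\pi^2)^{1/3}$ as $x\to0$.

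*Keywords:* Discrete data; Unknown volatility; Robust risk; Pinsker constant; Fisher information.

*AMS Subject Classifications:* Primary 62G08; Secondary 62G20, 62G35.

## 1 Introduction

Let a 1-periodic function $S$ be observed through the process

$$dy_t=S(t)\,dt+d\xi_t,\qquad d\xi_t=\sqrt{\varrho_1(t)}\,dw_t+\sqrt{\varrho_2(t)}\,dz_t,\qquad 0\le t\le n. \tag{1.1}$$

Here $w$ is a Brownian motion, $z$ is an independent compound Poisson process of intensity $\lambda$, and $\varrho_1,\varrho_2$ are unknown nonrandom functions. The data are $(y_{c/p})_{0\le c\le np}$, with $p$ an integer. The law $Q$ of $\xi$ ranges over a family $\mathcal Q_n$. With $\|\cdot\|$ the norm of $\mathcal L_2[0,1]$, the risk and the robust risk of an estimator are

$$\mathcal R_Q(\widetilde S,S)=\mathbf E_Q\|\widetilde S-S\|^2,\qquad \mathcal R_n^*(\widetilde S,S)=\sup_{Q\in\mathcal Q_n}\mathcal R_Q(\widetilde S,S).$$

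This is the martingale example of Konev and Pergamenchtchikov [13]. They assume that the total variance $\varrho_1+\lambda\varrho_2$ varies slowly. For families containing the white noise of maximal intensity, they prove that a model selection procedure is efficient when $p/n^{5/6+\delta}\to\infty$. Barbu, Beltaief and Pergamenshchikov [1] obtain a similar condition for semi-Markov noise; see also [15]. These conditions on $p$ involve $n$ only.

There is, however, a second reason to sample fast. A continuous record reveals $\varrho_1$ through its quadratic variation, so that quiet moments can be given more weight. Discrete data may not reveal it. We ask how fast one must sample, relative to the speed of the volatility, to keep this benefit, and exactly how much is lost at a given frequency.

Let $\Omega$ measure the speed of $\varrho_1^{-1/2}$. For the family defined in Section 2, with $p\ge n^{2/3}$ and $\Omega/p\to x$, the minimax risk is given by Pinsker's formula [16] with the following effective durations.

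| Observations | Effective duration | Critical frequency |
|---|---|---|
| continuous, $Q$ unknown | $n$ | |
| discrete, worst known $Q$ | $n(1-4x^2/\pi^2)_+$ | $2\Omega/\pi$ |
| discrete, $Q$ unknown | $n\,e(x)$ | $4\Omega/\pi$ |

When the variance is a smooth function of the design point, not knowing it costs nothing to first order. See Carroll [3] for linear models, and Efromovich and Pinsker [8] and Galtchouk and Pergamenshchikov [9] for sharp nonparametric bounds. The opposite case of unrelated variances goes back to Neyman and Scott [14], whose weights require three observations per variance; see also Bickel and Klaassen [2]. For a constant mean and for linear regression with arbitrary variances, rates of convergence were obtained recently by Compton and Valiant [6], Han, Shetty and Shkrob [11], and Compton and Schramm [5]. Our setting lies between these two cases. We know of no earlier exact constant or critical frequency for it.

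Several ideas below are borrowed. Minimizing the Fisher information to obtain a minimax score is due to Huber [12]. Blockwise Stein shrinkage is a standard route to sharp adaptation [4]. Pinsker constants have appeared in second order terms of other semiparametric problems [7].

Section 2 defines the noise family and describes the function $e$. Section 3 constructs the estimator and gives an oracle inequality. The minimax theorems are stated in Section 4. Section 5 contains the proofs, and the Appendix contains three lemmas.

## 2 Martingale noise with fast volatility

### 2.1 The distribution family

Let $\Omega=\Omega_n\ge0$, and let $K=K_n\ge1$ satisfy $K\to\infty$ and $K=n^{o(1)}$. Let $M$ be the least odd integer with $M\ge\sqrt n$. We group the moments of time by their phase:

$$J_b=\bigcup_{l=0}^{n-1}\Big(l+\frac{b-1}M,\ l+\frac bM\Big],\qquad 1\le b\le M.$$

The family $\mathcal Q_n$ consists of the laws of $\xi$ for which $g=\varrho_1^{-1/2}$ is absolutely continuous, $\varrho_2\ge0$ is measurable, the jumps of $z$ are symmetric with unit variance, and

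$$\varrho_1\ge 1/K,\qquad \varrho_1+\lambda\varrho_2\le K,\qquad \lambda\le K, \tag{2.1}$$

$$\frac1{|J_b|}\int_{J_b}g^2\ge1,\qquad \frac1{|J_b|}\int_{J_b}\dot g^2\le\Omega^2,\qquad 1\le b\le M. \tag{2.2}$$

**Remark 2.1.** After the jumps are removed, $g\,dy$ is the signal $gS$ in white noise. Thus $g^2$ is the rate at which a continuous observer gains information. The family does not depend on $p$ and contains the standard white noise. Condition (2.1) is the counterpart of (2.7)–(2.8) in [13], and (2.2) replaces the slow variation condition (2.9) of that paper.

### 2.2 The efficiency function

We now measure time in sampling steps. Let $m\ge1$ be an integer and $Z$ a nonrandom set with $\{0,m\}\subset Z\subset\{0,\dots,m\}$. A *profile* is a random nonnegative absolutely continuous function $G$ on $[0,m]$, with zero set $Z$, for which

$$\mathbf A(G)=\mathbf E\int G^2<\infty,\qquad \mathbf B(G)=\mathbf E\int\dot G^2<\infty.$$

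Extend $G$ by zero and put $v_i=\int_{i-1}^iG^{-2}$ and $q_i=1/v_i$. The cell $[i-1,i]$ is *live* if $G$ has no zero on it. For the other cells $v_i=\infty$, because $G^2(t)\le C|t-t_0|$ near a zero $t_0$.

On the live cells let $\eta_i=\sqrt{v_i}\,\zeta_i$, where the $\zeta_i$ are independent standard Gaussian variables, independent of $G$. Let $f$ be the density of the vector $\eta$, and set

$$\mathbf I_i=\int\frac{(\partial_if)^2}f=\mathbf E\big(\mathbf E[q_i\eta_i\mid\eta]\big)^2,\qquad \mathbf I(G)=\sum_{i\text{ live}}\mathbf I_i.$$

Define $e(0)=1$ and, for $x>0$,

$$e(x)=\inf\big\{\mathbf I(G)/\mathbf A(G):\ \mathbf B(G)\le x^2\mathbf A(G)\big\}, \tag{2.3}$$

where the infimum is over all $m$, $Z$ and $G$.

**Theorem 2.1.** *The function $e$ is continuous, nonincreasing, and convex as a function of $x^2$. For all $x\ge0$,*

$$\frac1{48}\Big(1-\frac{16x^2}{\pi^2}\Big)_+\le e(x)\le\Big(1-\frac{16x^2}{\pi^2}\Big)_+. \tag{2.4}$$

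*Moreover,*

$$1-e(x)\sim\big(12x^2/\pi^2\big)^{1/3}\quad\text{as }x\to0. \tag{2.5}$$

**Remark 2.2.** The number $\pi/4$ comes from the arch $\sin(\pi t/4)$ on $[0,4]$. It has two live cells, and a random amplitude can hide almost all their information, because Hardy's inequality fails in the plane. That inequality holds in dimension three, so the information in three consecutive comparable cells cannot be hidden.

## 3 Oracle inequalities

From now on $p\ge n^{2/3}$. Let $W_r^k$, with integer $k\ge1$ and $r>0$, be the periodic Sobolev ball $\sum_{i=0}^k\|S^{(i)}\|^2\le r$. Let $(\phi_j)$ be the trigonometric basis, $\phi_j$ having frequency $[j/2]$, and let $\theta_j$ be the Fourier coefficients of $S$. All terms $o(1)$ are uniform in $Q\in\mathcal Q_n$ and $S\in W_r^1$.

We identify $c$ with the cell $((c-1)/p,c/p]$ and put

$$X_c=\sqrt p\,(y_{c/p}-y_{(c-1)/p}),\qquad X_c^0=\sqrt p\,(\xi_{c/p}-\xi_{(c-1)/p}),\qquad N=np/M.$$

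The increments will be transformed by *scores* $\psi_c$, one for each cell contained in some $J_b$. We impose two conditions, with constants $d$ and $\iota>0$ independent of $n$.

$\mathbf C_1)$ *For $c\subset J_b$, the function $\psi_c$ depends only on the coordinates $c'\subset J_b$ with $|c'-c|\le d$. It is odd in the coordinate $c$ and even in each of the others. It is bounded by $n^{o(1)}$, as are its derivatives up to order three.*

$\mathbf C_2)$ *For every $b$ one has $2a_b-s_b\ge\iota$, where*

$$a_b=\frac1N\sum_{c\subset J_b}\mathbf E_Q\,\partial_c\psi_c(X^0),\qquad s_b=\frac1N\sum_{c\subset J_b}\mathbf E_Q\,\psi_c^2(X^0).$$

With sums over $c\subset J_b$, define

$$\widehat a_b=\max\Big(\frac1N\sum\partial_c\psi_c(X),\frac1{\ln n}\Big),\qquad \widehat s_b=\frac1N\sum\psi_c^2(X),\qquad Y_b=\frac{\sqrt p}{N\widehat a_b}\sum\psi_c(X).$$

Then set

$$\widehat\theta_j=\frac1M\sum_{b=1}^MY_b\,\phi_j(b/M),\quad j\le M,\qquad \widehat\tau=\frac1{nM}\sum_{b=1}^M\frac{\widehat s_b}{\widehat a_b^2}.$$

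Partition $\{1,\dots,M\}$ into blocks $B$. The index $1$ forms one block, and the other indices are grouped by the integer part of $\ln n\cdot\ln[j/2]$. There are $O(\ln^2n)$ blocks. The estimator is

$$\widehat S=\sum_B\Big(1-\frac{|B|\,\widehat\tau}{|\widehat\theta_B|^2}\Big)_+\sum_{j\in B}\widehat\theta_j\phi_j,\qquad \widehat\theta_B=(\widehat\theta_j)_{j\in B}. \tag{3.1}$$

**Proposition 3.1.** *Under $\mathbf C_1)$ and $\mathbf C_2)$, for $S\in W_r^1$,*

$$\mathcal R_Q(\widehat S,S)^{1/2}\le\min_\gamma\Big(\sum_{j\le M}\Big((1-\gamma_j)^2\theta_j^2+\frac{\gamma_j^2}{n\iota}\Big)\Big)^{1/2}+n^{-1/2+o(1)}, \tag{3.2}$$

*where the minimum is over the weights that are constant on each block.*

One system of scores can serve the whole family.

**Proposition 3.2.** *Let $\limsup\Omega/p\le x<\pi/4$ and $0<\iota<e(x)$. There are scores, not depending on $Q$, which satisfy $\mathbf C_1)$ and $\mathbf C_2)$ for all large $n$ and all $Q\in\mathcal Q_n$.*

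## 4 Robust asymptotic efficiency

Put $\kappa=2k/(2k+1)$ and

$$R_k^*=((2k+1)r)^{1/(2k+1)}\Big(\frac k{(k+1)\pi}\Big)^{\kappa}.$$

We use two standard parts of Pinsker's theorem ([16]; [17, Chapter 3]), in which $T\to\infty$.

(P1) For some $F\asymp T^{1/(2k+1)}$, the weights $\gamma_j=(1-([j/2]/F)^k)_+$ satisfy
$$\sup_{W_r^k}\sum_j\big((1-\gamma_j)^2\theta_j^2+\gamma_j^2/T\big)\le(R_k^*+o(1))T^{-\kappa}.$$

(P2) For each $\varepsilon>0$ there is a prior with independent $\theta_j\sim\mathcal N(0,\nu_j)$, where $\sum\nu_j\le r$ and $\nu_j=0$ for $j>CT^{1/(2k+1)}$, with two properties. Its mass outside $W_r^k$ decays faster than any power of $T$, and $\sum\nu_j/(1+T\nu_j)\ge(R_k^*-\varepsilon)T^{-\kappa}$ for large $T$.

Taking infima over all estimators based on the discrete data, set

$$\mathfrak R_n=\inf_{\widetilde S}\sup_{S\in W_r^k}\mathcal R_n^*(\widetilde S,S),\qquad \mathfrak R_n^\circ=\sup_{Q\in\mathcal Q_n}\inf_{\widetilde S}\sup_{S\in W_r^k}\mathcal R_Q(\widetilde S,S).$$

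We use the convention $0^{-\kappa}=\infty$ and the following condition.

$\mathbf H)$ *$p\ge n^{2/3}$ and $\Omega/p\to x\in[0,\infty)$.*

**Theorem 4.1.** *Under $\mathbf H)$, $\ \liminf n^\kappa\,\mathfrak R_n\ge R_k^*\,e(x)^{-\kappa}$.*

**Theorem 4.2.** *Under $\mathbf H)$ with $x<\pi/4$, there are estimators $\widehat S$ of the form (3.1), not depending on $k$ or $r$, such that for all $k$ and $r$*

$$\limsup n^\kappa\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S,S)\le R_k^*\,e(x)^{-\kappa}.$$

Both theorems hold along subsequences, and $\mathcal Q_n$ increases with $\Omega$. Together with Theorem 2.1 they give the main result.

**Corollary 4.3.** *Under $\mathbf H)$,*

$$\lim n^\kappa\,\mathfrak R_n=R_k^*\,e(x)^{-\kappa}.$$

*For arbitrary sequences $\Omega$ and $p\ge n^{2/3}$, the sequence $n^\kappa\mathfrak R_n$ is bounded if and only if $\limsup\Omega/p<\pi/4$. It tends to $R_k^*$ if and only if $\Omega/p\to0$.*

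**Theorem 4.4.** *Under $\mathbf H)$, $\ \lim n^\kappa\,\mathfrak R_n^\circ=R_k^*\,(1-4x^2/\pi^2)_+^{-\kappa}$.*

Thus, for $\pi/4\le x<\pi/2$, the rate $n^{-\kappa}$ is attainable when $Q$ is known and unattainable when it is not. For small $x$, discretization costs a fraction of order $x^2$ of the observation time, whereas not knowing $Q$ costs a fraction of order $x^{2/3}$.

**Remark 4.1.** With continuous observation the constant is $R_k^*$ for every $\Omega$. The lower bound comes from the white noise. For the upper bound, the path determines $g$ and the continuous part $y^{\rm cont}$. The statistics $\int_{J_b}g^2dy^{\rm cont}/\int_{J_b}g^2$ are independent, have variances at most $M/n$, and have means in the range of $S$ on $J_b$. It remains to apply (P1) to their discrete Fourier coefficients.

**Remark 4.2.** The same argument with unweighted means of the increments gives $\mathfrak R_n=O((K/n)^\kappa)$ for every $x$. The loss below the critical frequency is therefore unbounded, but smaller than any power of $n$.

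## 5 Proofs

### 5.1 Proof of Theorem 2.1

Conditional expectation is a projection and $\mathbf E(q_i\eta_i)^2=\mathbf Eq_i$. Therefore

$$\mathbf I_i=\mathbf Eq_i-\min_\Psi\mathbf E\big(\Psi(\eta)-q_i\eta_i\big)^2. \tag{5.1}$$

By the Cauchy–Schwarz inequality, $q_i\le\int_{i-1}^iG^2$. The profile $\sin(\pi t/m)$ is admissible in (2.3) for large $m$, so $0\le e\le1$.

Multiplying $G$ by a constant $C$ multiplies $(\mathbf A,\mathbf B,\mathbf I)$ by $C^2$. Placing independent profiles end to end adds these triples. Hence the triples form a convex cone, and $e$ is convex in $x^2$. It is clearly nonincreasing. Convexity gives continuity for $x>0$, and continuity at $0$ will follow from (2.5).

*Step 1: the upper bound in (2.4).* By convexity it suffices to show that $e(\pi/4)=0$. Let $U$ have density $c_Lu^{-2}$ on $[1,L]$, with $L\ge3$. Take $G=\sqrt{c_0U}\sin(\pi t/4)$ on $[0,4]$, choosing the absolute constant $c_0$ so that $q_2=q_3=U$. Then $\mathbf B=(\pi/4)^2\mathbf A$ and $\mathbf A=2c_0c_L\ln L$. Also

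$$f(y)=\frac{c_L}{2\pi}F(|y|^2/2),\qquad F(s)=\int_1^L\frac{\exp(-us)}u\,du,\qquad \mathbf I=2c_L\int_0^\infty\frac{sF'^2}F\,ds.$$

We have $0\le-sF'(s)\le\exp(-s)$ and $F(0)=\ln L$, and $F(1)$ is bounded away from zero. The integral over $[0,1]$ is thus at most $\ln(F(0)/F(1))\le\ln\ln L+C$. Since $F$ is log-convex, $-F'/F$ decreases, and the integral over $[1,\infty)$ is bounded. So $\mathbf I/\mathbf A\to0$ as $L\to\infty$.

*Step 2: the lower bound in (2.4).* Apply (5.1) and Lemma A.2 to three consecutive live cells. Their total information is at least $3\,\mathbf E(v_j+v_{j+1}+v_{j+2})^{-1}$. Each cell lies in three triples, so

$$\mathbf I\ge\mathbf E\sum_j(v_j+v_{j+1}+v_{j+2})^{-1}. \tag{5.2}$$

Fix a realization of $G$ and replace it by $G+\delta$ on $[-3,m+3]$, which makes all variances finite. In each triple of consecutive cells mark one of largest variance. At most two unmarked cells separate successive marked ones.

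Cut each marked cell into two parts on which $\int(G+\delta)^{-2}=v_i/2$. Cut also at the centre of each gap, possibly empty, between successive marked cells. The pieces between successive cuts cover $[0,m]$. Each has length at most $2$ and contains exactly one of the parts. By Lemma A.1,

$$\int G^2\le\frac{16}{\pi^2}\int\dot G^2+16\sum_{i\text{ marked}}\frac1{v_i}\le\frac{16}{\pi^2}\int\dot G^2+48\sum_j\frac1{v_j+v_{j+1}+v_{j+2}}.$$

Let $\delta\to0$, take expectations and use (5.2).

In the remaining steps $\omega=(12\pi x^2)^{1/3}\to0$. We must prove that $1-e(x)\sim\omega/\pi$.

*Step 3: the loss is at least $(1+o(1))\omega/\pi$.* Fix $0<\varepsilon<1$. Let $u$ be a centred stationary Gaussian process with covariance $(2\pi)^{-1}\int\cos(\nu t)s(\nu)\,d\nu$, where

$$s(\nu)=2(\omega/|\nu|-1)\mathbf 1_{\{\varepsilon\omega\le|\nu|\le\omega\}}.$$

Let $h$ have Fourier transform $\widehat h=2s/(2+s)$. Direct integration gives $\mathbf Eu^2=O(\omega)$, $\mathbf E\dot u^2<4x^2$ and

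$$\frac1{2\pi}\int_{s>0}\frac{\widehat h^2}s+\frac12\int h^2=h(0)=(1-\varepsilon)^2\frac\omega\pi. \tag{5.3}$$

Take $G=\chi_m\exp(u/2)$, where $\chi_m(t)=\min(t,1,m-t)$. As $u(t)$ and $\dot u(t)$ are independent, $\mathbf B\le x^2\mathbf A$ for large $m$. The following estimates are uniform in $m$ and in the live cell $i$.

Let $\Gamma$ be the element of the Gaussian space of $u$ with $\mathbf E\,\Gamma u(t)=h(t-i)$. Its variance is the first term of (5.3). Let $h_j$ be the derivative of $\ln q_j$ when $u$ moves in the direction $h(\cdot-i)$. It is a weighted average of $h(\cdot-i)$ over cell $j$. Since $\widehat h\ge0$ is supported in $[-\omega,\omega]$,

$$|h_i-h(0)|\le\omega h(0),\qquad \sum_jh_j^2\le\big(\|h\|_{\mathcal L_2(\mathbb R)}+\|\dot h\|_{\mathcal L_2(\mathbb R)}\big)^2\le(1+\omega)^2\int h^2.$$

Put
$$D=-\Gamma+\frac12\sum_{j\text{ live}}h_j(1-\zeta_j^2).$$
The second term is the derivative, in the same direction, of the conditional log-density of $\eta$. Gaussian integration by parts in $u$ therefore gives $\mathbf E[D\mid\eta]=0$. Hence

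$$\mathbf I_i\le\mathbf E\,\eta_i^2(q_i+D)^2=\mathbf Eq_i-2\,\mathbf Eh_i+\mathbf E\,v_i\zeta_i^2D^2.$$

By (5.3), $\mathbf ED^2\le(1+\omega)^2h(0)$ and $\mathbf ED^4=O(\omega^2)$. Further, $v_i\to1$ in mean square, and $D$ depends on $\zeta_i$ only through one term of order $\omega$. Thus $\mathbf E\,v_i\zeta_i^2D^2\le h(0)+o(\omega)$, and

$$\mathbf I_i\le\mathbf E\exp(u(0))-h(0)+o(\omega).$$

There are $m-2$ live cells, $\mathbf A\ge(m-2)\,\mathbf E\exp(u(0))$, and $\mathbf E\exp(u(0))\to1$. We obtain $e(x)\le1-h(0)+o(\omega)$, and $\varepsilon$ is arbitrary.

*Step 4: the loss is at most $(1+o(1))\omega/\pi$.* We construct estimators $\widehat q_i(\eta)$ such that, for every realization of $G$,

$$\sum_{i\text{ live}}\mathbf E\big[\eta_i^2(\widehat q_i-q_i)^2\mid G\big]\le(1+o(1))\Big(\frac{2\omega}{3\pi}\int G^2+\frac4{\omega^2}\int\dot G^2\Big), \tag{5.4}$$

with $o(1)$ depending on $\omega$ only. This suffices, by (5.1). Indeed, Lemma A.1 gives $\sum q_i\ge\int G^2-\int\dot G^2$, and $2\omega/(3\pi)+4x^2/\omega^2=\omega/\pi$.

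Set
$$\ell=\lceil\omega^{-2/3}\rceil,\qquad H=\lceil\omega^{-1/3}\ln(1/\omega)\rceil,\qquad L=H\ell,\qquad \delta=\ell^{-1/4}.$$
Divide the line into segments of $L$ cells, and each segment into $H$ groups of $\ell$ cells. For group $l$, let $\Sigma_l$ be the mean of its $\eta_i^2$, and let $\widetilde u_l=-\ln\Sigma_l$. We set $\Sigma_l=\infty$ if the group contains a cell that is not live.

The form $\sum(u_{l+1}-u_l)^2$ on $\mathbb R^H$ has eigenvalues $\mu_j^2$, where $\mu_j=2\sin(\pi j/2H)$ and $0\le j<H$. Let $\Lambda$ have the same eigenvectors, with eigenvalues $(1-\mu_j/(\ell\omega))_+$. Since $\ell\omega\to0$ and $L\omega\to\infty$, we have $\operatorname{tr}\Lambda^2\sim L\omega/(3\pi)$.

If all cells of the segment are live, let $\widehat u_l$ be the point of $[\widetilde u_l-\delta,\widetilde u_l+\delta]$ nearest to $(\Lambda\widetilde u)_l$. Otherwise let $\widehat u_l=\widetilde u_l$. On group $l$ put $\widehat q_i=\exp(\widehat u_l)$. We check (5.4) on each segment where $G\not\equiv0$, with $G$ fixed.

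Suppose first that $L^2\int\dot G^2>\delta\int G^2$ on the segment. By Lemmas A.2 and A.1, on any group the estimator $(\ell-2)/(\ell\Sigma_l)$ has loss at most

$$\int G^2-\frac{\ell(\ell-2)}{\int G^{-2}}\le\frac2\ell\int G^2+\ell^2\int\dot G^2,$$

the integrals being over the group. This estimator differs from $\widehat q_i$ by at most $C\delta/\Sigma_l$. By the upper bound in Lemma A.2, the difference contributes at most $C\delta^2\int G^2$. The loss on the segment is thus at most

$$C(\delta L^2+\ell^2)\int\dot G^2=o(\omega^{-2})\int\dot G^2.$$

Suppose next that $L^2\int\dot G^2\le\delta\int G^2$. The estimator is scale equivariant, so we may assume $\int G^2=L$. Then $|G-1|\le\sqrt\delta$ on the segment, and all its cells are live. Define $u_l$ by letting $\exp(-u_l)$ be the mean of $G^{-2}$ over group $l$.

The difference of two adjacent means is the integral of $(G^{-2})'$ against a tent function of mass $\ell$. These tents add up to at most $1$, so

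$$\sum(u_{l+1}-u_l)^2\le(4+o(1))\,\ell\int\dot G^2.$$

The errors $\widetilde u_l-u_l$ are independent. Each is minus the logarithm of an average of the $\zeta_i^2$ with weights $(1+o(1))/\ell$. It therefore has mean $O(1/\ell)$ and variance $(2+o(1))/\ell$, and its modulus exceeds $\delta$ with probability at most $2\exp(-\sqrt\ell/C)$. As $\ell^{-2}=o(\omega)$, we obtain

$$\ell\,\mathbf E|\Lambda\widetilde u-u|^2\le(1+o(1))\Big(\frac{2\omega}{3\pi}L+\frac4{\omega^2}\int\dot G^2\Big).$$

On the event $|\widetilde u_l-u_l|\le\delta$ we have $|\widehat u_l-u_l|\le\min(2\delta,|(\Lambda\widetilde u-u)_l|)$ and $\Sigma_l=1+o(1)$. Summing over the group,

$$\sum\eta_i^2\big(\widehat q_i-\exp(u_l)\big)^2\le(1+o(1))\,\ell\,(\Lambda\widetilde u-u)_l^2.$$

The left side is always at most $C\ell(\Sigma_l+1/\Sigma_l)$, whose second moment is $O(\ell^2)$. Hence the complementary event contributes $o(\ell\omega)$. Finally, $\exp(u_l)$ and $q_i$ both lie in the range of $G^2$ on the group. Their difference contributes at most $C\ell^2\int\dot G^2=o(\omega^{-2})\int\dot G^2$. The triangle inequality in mean square gives (5.4). $\square$

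### 5.2 Proof of Proposition 3.1

The coordinates of $X^0$ are independent and symmetric. By the parity in $\mathbf C_1)$, the variables $\psi_c(X^0)$ are centred and uncorrelated. Thus

$$\epsilon_b=\frac{\sqrt p}{Na_b}\sum_{c\subset J_b}\psi_c(X^0),\qquad 1\le b\le M,$$

are independent and centred, with variances $Ms_b/(na_b^2)$.

Condition $\mathbf C_2)$ gives $a_b\ge\iota/2$ and $a_b^2/s_b\ge2a_b-s_b\ge\iota$. The Gaussian part of $X_c^0$ has variance at least $1/K$. Integration by parts and the Cauchy–Schwarz inequality then give $a_b^2\le Ks_b$.

A sum of at most $N$ centred $2d$-dependent variables bounded by $1$ has fourth moment $O(N^2)$. Consequently

$$\frac M{nK}\le\mathbf E\epsilon_b^2\le\frac M{n\iota},\qquad \mathbf E\epsilon_b^4\le n^{o(1)}(M/n)^2. \tag{5.5}$$

We have $X=X^0+\mu$, where $\sqrt p\,\mu_c$ is the mean of $S$ over cell $c$ and $|\mu_c|\le\sqrt{2r/p}$. Taylor's formula and parity give

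$$\mathbf E\psi_c(X)=\mu_c\,\mathbf E\,\partial_c\psi_c(X^0)+O(n^{o(1)}p^{-3/2}).$$

They also show that the means of $\partial_c\psi_c$ and $\psi_c^2$ change by $O(n^{o(1)}/p)$ when $X^0$ is replaced by $X$. Since $p\ge n^{2/3}$ and $N\ge n$ for large $n$, the $L_4$ norms of $\widehat a_b-a_b$ and $\widehat s_b-s_b$ are at most $n^{-1/2+o(1)}$.

Write $\widehat a_bY_b=a_b(S(b/M)+\epsilon_b)+r_b$. Because $|\psi_c(X)-\psi_c(X^0)|\le n^{o(1)}p^{-1/2}$, the variance of $r_b$ is at most $n^{o(1)}/N$. Its mean is bounded by $n^{o(1)}(o_b+1/p)$, where $o_b$ is the oscillation of $S$ on $J_b$. Also $M^{-1}\sum o_b^2\le r/M^2$. With $\tau=M^{-2}\sum\mathbf E\epsilon_b^2$, it follows that

$$\frac1M\sum_b\mathbf E\big(Y_b-S(b/M)-\epsilon_b\big)^2\le n^{-1+o(1)},\qquad \mathbf E|\widehat\tau-\tau|\le n^{-3/2+o(1)}.$$

By the aliasing formula and the Cauchy–Schwarz inequality, the discrete Fourier coefficients of $S$ differ from $(\theta_j)_{j\le M}$ by $O(M^{-2})$ in squared norm. Likewise $\sum_{j>M}\theta_j^2=O(M^{-2})$. Putting $\theta_j^0=\theta_j+M^{-1}\sum_b\epsilon_b\phi_j(b/M)$, we get

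$$\mathbf E|\widehat\theta-\theta^0|^2+M\,\mathbf E|\widehat\tau-\tau|\le n^{-1+o(1)}. \tag{5.6}$$

The map $F_t(y)=(1-t/|y|^2)_+y$ is 2-Lipschitz. Comparing $|y|^2$ with $t$ and $t'$ shows that

$$|F_t(y)-F_{t'}(y)|^2\le\frac{(t-t')^2}{\max(t,t')}\le|t-t'|. \tag{5.7}$$

By (5.6), we may replace $(\widehat\theta,\widehat\tau)$ by $(\theta^0,\tau)$ in (3.1), with an error allowed in (3.2).

Fix a block $B$ and put $t=|B|\tau$. As $\sum_{j\in B}\phi_j^2\equiv|B|$, we have $\mathbf E|\theta_B^0|^2=|\theta_B|^2+t$. The part of $|\theta_B^0|^2$ that is quadratic in $\epsilon$ has a matrix of squared Hilbert–Schmidt norm $|B|/M^2$. So (5.5) yields

$$\operatorname{Var}|\theta_B^0|^2\le n^{o(1)}\big(|B|n^{-2}+|\theta_B|^2n^{-1}\big)\le n^{-1+o(1)}\big(|\theta_B|^2+t\big).$$

The best constant weight on $B$ is $\gamma_B=|\theta_B|^2/(|\theta_B|^2+t)$, and $\gamma_B\theta_B^0=F_{t'}(\theta_B^0)$ for $t'=t|\theta_B^0|^2/(|\theta_B|^2+t)$. By (5.7),

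$$\mathbf E|F_t(\theta_B^0)-\gamma_B\theta_B^0|^2\le\frac{t\operatorname{Var}|\theta_B^0|^2}{(|\theta_B|^2+t)^2}\le n^{-1+o(1)}.$$

Sum over the $O(\ln^2n)$ blocks and use $\tau\le1/(n\iota)$. $\square$

### 5.3 Proof of Proposition 3.2

By continuity of $e$ we may assume $x>0$. Convexity provides $\alpha>0$ and $\beta\ge0$ with $\alpha-\beta x^2=e(x)$ and

$$\mathbf I(G)\ge\Phi(G):=\alpha\mathbf A(G)-\beta\mathbf B(G)\quad\text{for every profile }G. \tag{5.8}$$

Fix $d$ so large that $e(x)-4\beta(1+x^2)/d>\iota$. In particular, $\alpha>4\beta/d$.

*A minimax score for one window.* For $v\in\mathbb V=[1/K,K]^d$, let $\varphi_v$ be the centred Gaussian density with covariance $\operatorname{diag}(v)$. For a vector field $\Psi$ put

$$\mathbf J(\Psi,v)=\int(2\operatorname{div}\Psi-|\Psi|^2)\,\varphi_v.$$

For a finite mixture $f$ of these densities let $\Psi_f=-\nabla\ln f$. Its $i$th component is $y_i$ times the posterior mean of $1/v_i$. It is odd in $y_i$ and even in the other coordinates. Its derivatives are polynomials in $y$ and in posterior moments of the $1/v_j$. Up to order three they are bounded by $C(K(1+|y|))^C$, with $C$ depending only on $d$. In particular, for fixed $n$ the functions $\mathbf J(\Psi_f,\cdot)$ are equicontinuous on $\mathbb V$.

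Partition $\mathbb V$ into finitely many sets on which all these functions oscillate by at most $1/n$. Let $\mathcal G$ consist of the nonrandom profiles with $m=d+2$, $Z=\{0,m\}$ and vector of live variances $v(G)\in\mathbb V$. On $\mathcal G$ we have $\Phi\le dK$ by (5.8). For each set of the partition met by $v(\mathcal G)$, choose $G_l\in\mathcal G$ with $v(G_l)$ in that set and $\Phi(G_l)$ within $1/n$ of the corresponding supremum.

Minimize, over probability vectors $(\rho_l)$,

$$\int\frac{|\nabla f|^2}f-\sum_l\rho_l\Phi(G_l),\qquad f=\sum_l\rho_l\varphi_{v(G_l)}.$$

The minimum is nonnegative by (5.8). The derivative of the first term in the direction $\varphi_v-f$ equals $\mathbf J(\Psi_f,v)-\int|\nabla f|^2/f$. At a minimizer, the derivative of the whole expression towards each vertex is nonnegative. Hence $\mathbf J(\Psi_f,v(G_l))\ge\Phi(G_l)$ for all $l$, and

$$\mathbf J(\Psi_f,v(G))\ge\Phi(G)-2/n,\qquad G\in\mathcal G. \tag{5.9}$$

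Let $\Psi(y)=\Psi_f(y)\,\chi(|y|/(K\ln n))$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\Psi$ and its derivatives up to order three are bounded by $n^{o(1)}$. By the Gaussian tail bound, the cutoff changes $\mathbf J$ by $o(1)$ uniformly on $\mathbb V$.

*Sliding the window.* A window $V$ is a set of $d$ consecutive cells which, together with its two neighbouring cells, lies in one of the $n$ intervals forming some $J_b$. Let $\Psi_{V,c}$ be the component of $\Psi(X_V)$ corresponding to $c\in V$, and put

$$\psi_c=\frac1d\sum_{V\ni c}\Psi_{V,c}.$$

Condition $\mathbf C_1)$ holds. A window contains a jump with probability at most $dK/p$. Without jumps, $X_V^0$ has density $\varphi_{v(G_V)}$, where $G_V\in\mathcal G$ is the appropriate shift of $\widetilde g=g(\cdot/p)$ multiplied by $\min(t,1,d+2-t)$. Since $\psi_c^2\le d^{-1}\sum_{V\ni c}\Psi_{V,c}^2$, inequality (5.9) gives

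$$2a_b-s_b\ge\frac1{Nd}\sum_{V\subset J_b}\Phi(G_V)-o(1).$$

Each point of $J_b$ is covered by at most $d$ windows. It is covered by exactly $d$, except on at most $2(d+2)$ cell lengths per interval. Each cell neighbours at most two windows, and on a neighbouring cell $\dot G_V^2\le2\widetilde g^2+2(\widetilde g')^2$. By (2.1) and (2.2),

$$2a_b-s_b\ge\alpha-\frac{4\beta}d-\beta\Big(1+\frac4d\Big)\frac{\Omega^2}{p^2}-\frac{2\alpha(d+2)KM}p-o(1).$$

This exceeds $\iota$ for large $n$. $\square$

### 5.4 Proof of Theorem 4.1

If $x=0$, apply Pinsker's lower bound to the white noise. Let $x>0$ and $\iota>e(x)$. By continuity of $e$, Lemma A.3 and scaling, there is a profile with finitely many values such that

$$\mathbf A>m,\qquad \mathbf B<x^2m,\qquad \mathbf I<\iota m. \tag{5.10}$$

We must remove its zeros without letting the adjacent cells reveal which value it took. In each cell of $[0,m]$ that is not live, insert a zero piece of length $s<1/2$ at every endpoint belonging to $Z$, and compress the graph of $G$ linearly into the rest of the cell. Then take the maximum with a constant $\delta>0$, and call the result $\widetilde G$. For small $s$, the first two inequalities of (5.10) hold for $\widetilde G$.

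Fix such an $s$ and let $\delta\to0$. The variances of the live cells are eventually unchanged. For each other cell, $\delta^2v_i$ tends to $s$ or $2s$, and the limit is the same for all values of $G$. Apply Lemma A.3 after multiplying these coordinates by $\delta$. In the limit they are independent of the live ones, so the total information of the live cells tends to $\mathbf I(G)$. Each other cell has information at most $\mathbf Eq_i\to0$. We may thus fix $\delta$ so that the total information $\widetilde{\mathbf I}$ of all $m$ cells is less than $\iota m$.

Take $\varrho_2=0$ and construct $g(\cdot/p)$ by placing independent copies of $\widetilde G$ end to end. Each copy equals $\delta$ at both ends, so $g$ is absolutely continuous. It is bounded above and below by positive constants, and (2.1) holds for large $n$.

The number of copies contained in $J_b$ and the number meeting $J_b$ are both $(1+o(1))N/m$. By Hoeffding's inequality, (2.2) fails with probability at most $2M\exp(-N/C)$.

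Extend the observations to complete the last copy, which can only reduce the risk. After averaging over $g$, the vector $X^0$ consists of independent blocks whose common density is a finite Gaussian mixture. That density is even in each coordinate, so its Fisher matrix for translations is diagonal. Write $\mathbf I_c$ for the entry of cell $c$, and $\bar\phi_{j,c}$ for the mean of $\phi_j$ over that cell. The Fisher information for $\theta_j$ is

$$\frac1p\sum_c\mathbf I_c\,\bar\phi_{j,c}^{\,2}=n\big(\widetilde{\mathbf I}/m+o(1)\big)\le n\iota.$$

This holds uniformly in $j\le Cn^{1/3}$, because $\phi_j$ varies by $O(jm/p)=o(1)$ on a block.

Take the prior (P2) with $T=n\iota$, independently of $g$. The van Trees inequality [10] bounds the Bayes risk for each coordinate below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The total Bayes risk is therefore at least

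$$\sum_j\frac{\nu_j}{1+T\nu_j}\ge(R_k^*-\varepsilon)(n\iota)^{-\kappa}.$$

In $\mathfrak R_n$ it suffices to consider estimators with $\|\widetilde S\|^2\le r$. For these, the Cauchy–Schwarz inequality shows that the event where $S\notin W_r^k$ or (2.2) fails contributes $o(n^{-1})$ to the Bayes risk. Hence $\liminf n^\kappa\mathfrak R_n\ge(R_k^*-\varepsilon)\iota^{-\kappa}$. Let $\varepsilon\to0$ and $\iota\downarrow e(x)$. $\square$

### 5.5 Proof of Theorem 4.2

Fix $0<\iota<e(x)$ and take the scores of Proposition 3.2. In (3.2) use the weights (P1) for $T=n\iota$, replaced on each block by their maximum. The bias does not increase. The new weights are at most those obtained from (P1) by replacing $F$ with $F\exp(1/\ln n)$, so the variance grows by a factor $1+o(1)$. Thus, for all $k$ and $r$,

$$\limsup n^\kappa\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S,S)\le R_k^*\iota^{-\kappa}.$$

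A diagonal choice of $\iota\uparrow e(x)$ gives one sequence of estimators satisfying the theorem for all $k$ and all rational $r$. The balls increase with $r$ and $R_k^*$ is continuous in $r$, so the result holds for every $r$. $\square$

### 5.6 Proof of Theorem 4.4

For the upper bound let $x<\pi/2$. Given $Q$, put $v_c=p\int_c\varrho_1$ and

$$\psi_c(X)=\frac{X_c}{v_c}\,\chi\Big(\frac{|X_c|}{K\ln n}\Big).$$

Then $\mathbf C_1)$ holds. Lemma A.1, applied to each cell, and (2.2) give

$$2a_b-s_b=\frac1N\sum_{c\subset J_b}\frac1{v_c}+o(1)\ge1-\frac{4x^2}{\pi^2}-o(1).$$

We conclude as in Section 5.5.

For the lower bound, restrict (2.3) to nonrandom profiles. The resulting function $e^\circ$ is again nonincreasing, convex in $x^2$ and at most $1$. It vanishes at $\pi/2$, because $\sin(\pi t/2)$ on $[0,2]$ has no live cell. So $e^\circ(x)\le(1-4x^2/\pi^2)_+$. For a nonrandom profile, the construction of Section 5.4 gives a single law $Q$, which belongs to $\mathcal Q_n$ for large $n$. The argument of that section then bounds $\mathfrak R_n^\circ$ from below, with $e^\circ$ in place of $e$. $\square$

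## 6 Conclusion

For the family (2.1)–(2.2) and $p\ge n^{2/3}$, the effect of discretization on the robust risk is determined by the ratio $\Omega/p$. The rate of continuous observation is kept exactly when $\limsup\Omega/p<\pi/4$, and its constant is kept exactly when $\Omega/p\to0$. Between these limits the sharp constant is given by (2.3), for which we have no closed form. The estimator adapts to the smoothness of $S$, but it uses the parameters $x$ and $K$ of the noise family. The exact speed of divergence for $x\ge\pi/4$ is not determined here.

## 7 Appendix

### A.1 An inequality of Wirtinger type

**Lemma A.1.** *If $G\ge0$ is absolutely continuous on $[0,\ell]$, then*

$$\int_0^\ell G^2\le\frac{4\ell^2}{\pi^2}\int_0^\ell\dot G^2+\frac{\ell^2}{\int_0^\ell G^{-2}}.$$

**Proof.** Replacing $G$ by $G+\delta$ and passing to the limit, we may assume $G>0$. We use the classical amplitude and phase substitution

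$$\vartheta(t)=\frac\pi2\,\frac{\int_0^tG^{-2}}{\int_0^\ell G^{-2}}.$$

The function $G\sin\vartheta$ vanishes at $0$, and $G\cos\vartheta$ vanishes at $\ell$. Each satisfies Wirtinger's inequality $\int F^2\le(2\ell/\pi)^2\int\dot F^2$. Add the two inequalities. The squared derivatives sum to $\dot G^2+G^2\dot\vartheta^2$, and $\int G^2\dot\vartheta^2=(\pi^2/4)/\int G^{-2}$. $\square$

### A.2 The Neyman–Scott score

The next lemma is the classical computation behind the weights of [14] and behind Stein's estimator.

**Lemma A.2.** *Let $d\ge3$, let $\eta\sim\mathcal N(0,\operatorname{diag}(v_1,\dots,v_d))$, and put $\Psi=(d-2)\eta/|\eta|^2$. Then*

$$\mathbf E\sum_i(\Psi_i-\eta_i/v_i)^2=\sum_i\frac1{v_i}-\mathbf E|\Psi|^2,\qquad \frac{d(d-2)}{\sum_iv_i}\le\mathbf E|\Psi|^2\le\sum_i\frac1{v_i}.$$

**Proof.** Integration by parts gives $\mathbf E\sum\Psi_i\eta_i/v_i=\mathbf E\operatorname{div}\Psi=\mathbf E|\Psi|^2$. This proves the identity and hence the upper bound. The function $v\mapsto\mathbf E(\sum v_i\zeta_i^2)^{-1}$ is convex and symmetric. For a given $\sum v_i$ it is smallest at equal variances, where it equals $d/((d-2)\sum v_i)$. $\square$

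### A.3 Continuity of the Fisher information

**Lemma A.3.** *Let random vectors $v^{(j)}$ converge almost surely to $v$ in $(0,\infty)^d$, with $\mathbf E\sum_i1/v_i^{(j)}\to\mathbf E\sum_i1/v_i<\infty$. Then the informations $\mathbf I_i$ of the mixtures $f_j=\mathbf E\varphi_{v^{(j)}}$ converge to those of $f=\mathbf E\varphi_v$. In particular, the triple $(\mathbf A,\mathbf B,\mathbf I)$ of any profile is a limit of triples of profiles with finitely many values.*

**Proof.** Fix $y$ with nonzero coordinates. Then $\varphi_v(y)$, $\nabla\varphi_v(y)$ and $|\nabla\varphi_v(y)|^2/\varphi_v(y)$ are bounded continuous functions of $v$. Hence both sides of the inequality

$$\frac{(\partial_if_j)^2}{f_j}\le\mathbf E\,\frac{|\nabla\varphi_{v^{(j)}}|^2}{\varphi_{v^{(j)}}}$$

converge almost everywhere. The integral of the right side is $\mathbf E\sum_i1/v_i^{(j)}$, which converges to the integral of its limit. The generalized dominated convergence theorem gives the first assertion.

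For the second, take a sequence that is dense, in the $H^1$ norm, among the nonrandom profiles with zero set $Z$. Let $G_j$ be the nearest to $G$ among its first $j$ terms. Then $G_j\to G$ in $H^1$ almost surely, with a square integrable bound on the norms. Since $\sum q_i\le\int G^2$ for every profile, the first assertion applies. $\square$
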